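\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\spanop}{span}
\newcommand{\setb}{\mathcal{B}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\setf}{\mathcal{F}}
\newcommand{\setq}{\mathcal{Q}}
\newcommand{\sets}{\mathcal{S}}
\newcommand{\sett}{\mathcal{T}}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\hatu}{\hat{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Achievable Code Rates for\\ Pre-Transformed Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random code decodes whenever the uncertainty of its soft input is smaller than its redundancy. This rule underlies layered probabilistic shaping and is widely used to predict the performance of structured codes. For pre-transformed polar codes with an arbitrary rate profile, the exact replacement of the rule is determined: the threshold is the smallest fraction of frozen symbols in a suffix of linear length. Below the threshold, a full-length random convolution with negligible termination decodes each individual sequence with high probability under maximum-metric decoding. Above it, no pre-transformation does. For binary codes, restricting to memoryless channels raises the threshold by at most a factor of five. The Reed--Muller profile attains the random coding threshold. In contrast, binary codes that achieve the capacity of a non-trivial symmetric channel by successive decoding with subexponential lists have threshold zero. In particular, capacity-achieving polar codes fail under exact nearest neighbor decoding in symmetric heavy-tailed noise at every signal-to-noise ratio. The exact trade-off between rate and threshold under successive decoding is derived.
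\end{abstract}

\section{Introduction}

Layered probabilistic shaping (PS) separates a shaping layer from a forward error correction (FEC) layer \cite{pas,source}. In \cite{source}, B\"ocherer describes the task of the FEC layer by a single number. This number is the \emph{uncertainty}, the empirical cross-entropy of the transmitted symbols and the normalized decoding metric. A random code decodes if its redundancy per symbol exceeds the uncertainty. No channel model is needed, and the metric need not be matched to the channel. The resulting \emph{achievable code rate} is closely related to the generalized mutual information \cite{kaplan}, and such quantities serve as FEC thresholds in optical communications \cite{alvarado,cho}.

The guarantee is a statement about random codes, including random linear codes \cite{merhav}. In applications, it is used for structured codes. For matched metrics, there is good reason to do so. For instance, a polar code \cite{arikan} designed for a binary symmetric channel is reliable under maximum-likelihood decoding on every symmetric channel of at least that capacity \cite{sasoglu}. The known lack of universality of polar codes \cite{hassani} is thus a property of the successive cancellation decoder. For mismatched metrics, polar codes reach the generalized mutual information if the frozen set is tailored to the channel and the metric \cite{alsan}. This leaves the question that matters for a layered system, in which the FEC code is fixed first: \emph{up to which uncertainty does a given code structure decode, whatever the channel and the metric?}

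We answer this question for polar codes with a pre-transformation \cite{trifonov,pac,pretransformed}, a class that contains polar codes with a cyclic redundancy check (CRC) and polarization-adjusted convolutional (PAC) codes. The structure is given by the rate profile, i.e., by the set of frozen indices. Our findings are as follows.
\begin{itemize}
\item The best threshold available with a given profile is its \emph{suffix redundancy} (Theorem~\ref{thm:threshold}). Achievability uses a random pre-transformation. The converse holds for every pre-transformation, and hence for every linear code whose length is a power of two. For binary codes, it holds up to a factor of five on memoryless channels (Theorem~\ref{thm:memoryless}).
\item The Reed--Muller (RM) profile attains the achievable code rate of \cite{source}, and with it the PS transmission rate, without an interleaver.
\item Capacity-achieving binary polar codes have \emph{no positive uncertainty threshold}. There are memoryless channels and metrics with arbitrarily small uncertainty for which exact maximum-metric decoding leaves a constant fraction of bit errors. Interleaving, pre-transformation, a CRC of sublinear length, and lists of subexponential size do not help.
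\item If the code must be successively decodable at a gap $\Delta$ to the capacity of a symmetric binary-input channel, the best threshold has an exact expression of order $\Delta\log(1/\Delta)$ (Theorem~\ref{thm:successive}).
\end{itemize}

Several of our tools are known. The counting bound in Lemma~\ref{lem:count} is a soft-metric form of the bound for codes with evenly spread information sets \cite{piret,bazzi}, which is an instance of Shearer's argument \cite{shearer}. Averaging over pre-transformations was used for weight spectra in \cite{spectrum}. Our list size bound follows the method of Zyablov and Pinsker \cite{zyablov}. Prefix entropies were related to list sizes in \cite{coskun}, where the RM profile with random dynamic frozen bits is also studied. For matched decoding, the Bhattacharyya parameter is known to control all binary linear codes \cite{bhattacharyya}. Its mismatched counterpart appears in Proposition~\ref{prop:chernoff} as a necessary condition for polar codes.

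Our achievability results concern exact maximum-metric decoding and use convolutions as long as the code. We make no claim on decoding complexity. We also do not settle whether RM codes without pre-transformation attain the achievable code rate on memoryless channels with a mismatched metric.

Notation is collected in Section~\ref{sec:preliminaries}, and Section~\ref{sec:setup} describes the codes. Section~\ref{sec:results} contains the main results. Sections~\ref{sec:design} and~\ref{sec:assessment} apply them to the design and the assessment of rate profiles. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Uncertainty}

The alphabet $\setx$ is a finite field with $M$ elements, and $m=\log_2M$. Entropies are in bits, and $\entop_2$ is the binary entropy function. The block length is $n=2^\ell$, and limits are taken along powers of two. Code word positions are numbered $j=0,\dotsc,n-1$, and $|c|$ is the Hamming weight of $c$.

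A non-negative metric $q$ and a channel output $y^n$ define the distributions
\begin{align}
Q_j(a)=\frac{q(a,y_j)}{\sum_{b\in\setx}q(b,y_j)},\qquad a\in\setx.
\end{align}
We call any sequence $Q^n$ of $n$ distributions on $\setx$ a \emph{soft input}. The uncertainty of a word $x\in\setx^n$ is
\begin{align}
\hatu(x,Q^n)=\frac1n\sum_{j}\bigl[-\log_2Q_j(x_j)\bigr].
\end{align}
The achievable code rate of \cite[Proposition~2]{source} is $m-\hatu$ bits per symbol. Equivalently, a random code with $M^{Rn}$ words decodes if
\begin{align}
\hatu<m(1-R).\label{eq:benchmark}
\end{align}

\subsection{Polar Transform}

Let $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$, with rows numbered $i=1,\dotsc,n$. The \emph{suffix code} $\sets_t$ is the span of the last $t$ rows.

\begin{lemma}\label{lem:suffix}
\begin{enumerate}
\item[(a)] For each $k\in\{0,\dotsc,n-1\}$, the code $\sets_t$ is invariant under the permutation $j\mapsto j\oplus k$ of the positions, where $\oplus$ is the bitwise exclusive or.
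\item[(b)] If $B$ is a power of two dividing $t$, then $\sets_t$ is the direct sum of $B$ copies of the suffix code of length $n/B$ and dimension $t/B$, one on each residue class of positions modulo $B$.
\end{enumerate}
In particular, $\sets_{n/D}$ is a direct sum of $n/D$ repetition codes of length $D$.
\end{lemma}
\begin{proof}
See Section~\ref{subsec:proof suffix}.
\end{proof}

\subsection{Binary Memoryless Channels}
\label{subsec:binary}

For a binary-input channel $W$ with uniform input $X$, output $Y$, and Bhattacharyya parameter $Z$, we have
\begin{align}
Z^2\leq\entop(X|Y)\leq Z.\label{eq:bhattacharyya}
\end{align}
This follows from $4p(1-p)\leq\entop_2(p)\leq2\sqrt{p(1-p)}$ and Jensen's inequality. Observing the same bit through $D$ independent copies of $W$ gives the parameter $Z^D$.

To describe a mismatched decoder, let $L$ be any real random variable with $\expop[\max\{0,-L\}]<\infty$, and let $L_0,\dotsc,L_{n-1}$ be independent copies. The \emph{$L$-channel} is the memoryless channel and metric
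\begin{align}
Y_j=(-1)^{x_j}L_j,\qquad Q_j(a)=\frac{1}{1+e^{-(-1)^aY_j}}.
\end{align}
Thus $L_j$ is the decoder's log-likelihood ratio in favor of the transmitted bit. For every transmitted word, $\hatu$ converges in probability to
\begin{align}
U(L)=\expop\bigl[\log_2(1+e^{-L})\bigr].
\end{align}
With $\langle c,L\rangle=\sum_{j\colon c_j=1}L_j$, the metric of $x+c$ is $e^{-\langle c,L\rangle}$ times the metric of $x$.

\section{Pre-Transformed Polar Codes}
\label{sec:setup}

The FEC layer is specified as follows.
\begin{itemize}
\item \emph{Rate profile:} A set $\setf\subseteq\{1,\dotsc,n\}$ of indices is frozen, and the other indices are free. The rate is $1-|\setf|/n$. We write
\begin{align}
F(t)=|\setf\cap\{n-t+1,\dotsc,n\}|
\end{align}
for the number of frozen indices among the last $t$. To \emph{terminate} a profile with $\tau$ symbols means to add the last $\tau$ indices to $\setf$.
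\item \emph{Code:} The pre-transformation $T$ is an upper triangular $n\times n$ matrix with unit diagonal. The code is
\begin{align}
\setc=\{vTG\colon v\in\setx^n,\ v_i=0\text{ for }i\in\setf\}.
\end{align}
Since $v$ and $vT$ have the same first non-zero index, we have
\begin{align}
\dim(\setc\cap\sets_t)=t-F(t)\label{eq:codimension}
\end{align}
for every $T$.
\item \emph{Ensembles:} In the \emph{PAC ensemble}, $T$ is the convolution $T_{i,i+k}=g_k$, where $g_0=1$ and $g_1,\dotsc,g_{n-1}$ are independent and uniform on $\setx$. In the \emph{triangular ensemble}, all entries above the diagonal are independent and uniform.
\item \emph{Decoding:} The transmitted word $x$ is arbitrary, and in particular it may be shaped. The receiver knows the coset $x+\setc$ and maximizes the product metric over the entire coset.
\item \emph{Decoding error:} A \emph{rival} is a word $c\in\setc\setminus\{0\}$ with $\hatu(x+c,Q^n)\leq\hatu(x,Q^n)$. We denote by $P_e(x,Q^n)$ the probability, over the ensemble, that a rival exists.
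\end{itemize}

\begin{remark}
Every linear code of length $n$ has this form. Bring a basis of $\setc G^{-1}$ into echelon form, declare the pivots free, and use the basis vectors as the corresponding rows of $T$.
\end{remark}

\section{Main Results}
\label{sec:results}

\subsection{Error Bound for Individual Sequences}

\begin{theorem}\label{thm:bound}
Let $\sett=\{t\in\{1,\dotsc,n\}\colon n-t+1\notin\setf\}$. In the PAC ensemble, every word $x$ and every soft input $Q^n$ satisfy
\begin{align}
P_e(x,Q^n)\leq\sum_{t\in\sett}2^{-[mF(t)-t\hatu(x,Q^n)]}.\label{eq:bound}
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proof bound}.
\end{proof}

The bound depends on the channel and the metric only through the overall uncertainty, even if the unreliable symbols come in bursts. If the frozen indices are the last ones, then $F(t)=|\setf|$ for all $t\in\sett$, and we recover \eqref{eq:benchmark}. In general, each suffix must carry its own share of redundancy.

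\subsection{Uncertainty Threshold}

For a sequence of profiles, we define the \emph{suffix redundancy}
\begin{align}
\varphi=\inf_{0<\gamma\leq1}\ \liminf_{n\to\infty}\ \min_{\gamma n\leq t\leq n}\frac{F(t)}{t}.\label{eq:phi}
\end{align}
If the rate tends to $R$, then $\varphi\leq1-R$. Freezing $o(n)$ further indices does not change $\varphi$. By \eqref{eq:codimension}, neither does adding any $o(n)$ linear parity checks.

\begin{theorem}\label{thm:threshold}
Consider a sequence of profiles with suffix redundancy $\varphi$.
\begin{enumerate}
\item[(a)] There are $\tau_n=o(n)$ such that, after termination with $\tau_n$ symbols, the PAC ensemble satisfies
\begin{align}
\sup\bigl\{P_e(x,Q^n)\colon\hatu(x,Q^n)\leq u\bigr\}\to0\qquad\text{for every }0\leq u<m\varphi.
\end{align}
\item[(b)] Let $0\leq u<m\varphi$ and $0<\gamma<1$, and terminate with $\lceil\gamma n\rceil$ symbols. There is a constant $\Lambda$ such that, with probability tending to one, a code from the triangular ensemble has at most $\Lambda$ rivals simultaneously for all $(x,Q^n)$ with $\hatu(x,Q^n)\leq u$.
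\item[(c)] Let $m\varphi<u\leq m$. There is a $\delta>0$ such that, for infinitely many $n$ and every $x$, some soft input with $\hatu(x,Q^n)\leq u$ produces at least $2^{\delta n}$ rivals for every pre-transformation $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proof threshold}.
\end{proof}

By (a) and (c), the exact counterpart of \eqref{eq:benchmark} for a given profile is
\begin{align}
\hatu<m\varphi.
\end{align}
In (a), as in \cite{source}, the pair $(x,Q^n)$ does not depend on the realization of the code. Part (b) removes this assumption at the price of a list of constant size and a rate loss of at most $\gamma$.

\subsection{Memoryless Channels}

The soft input in Theorem~\ref{thm:threshold}(c) is aligned with the polar transform, so one might hope that an interleaver removes the problem. It does not. We say that binary codes \emph{break down} on the $L$-channel if, for some $\delta>0$ and with probability tending to one, both of the following hold:
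\begin{itemize}
\item At least $2^{\delta n}$ words of the coset have a strictly larger metric than the transmitted word.
\item Every word of maximum metric differs from the transmitted word in at least $\delta n$ positions.
\end{itemize}

\begin{theorem}\label{thm:memoryless}
Let $M=2$ and $5\varphi<u<1$. There is a two-valued random variable $L$ with $U(L)\leq u$ and a subsequence of block lengths along which, for every choice of pre-transformations, the codes break down on the $L$-channel.
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proof memoryless}.
\end{proof}

The distribution of $L$ does not depend on $n$, and the statement is unaffected by interleaving or scrambling. On memoryless channels, the best threshold of a profile therefore lies between $\varphi$ and $5\varphi$. We have not optimized the constant.

\subsection{Successive Decoding}

Let $W$ be a symmetric binary-input memoryless channel with capacity $0<C<1$ and Bhattacharyya parameter $Z$. Let $X$ be uniform on $\{0,1\}^n$, which corresponds to a uniform code word in a uniform coset, and let $Y$ be the output. Put
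\begin{align}
A=XG^{-1},\qquad V=AT^{-1}.
\end{align}
The coset is specified by the frozen entries of $V$.

A \emph{successive list decoder} holds at step $i$ a list of candidates for $V^i=V_1\dotsm V_i$. The list is computed from $Y$ and the frozen entries among $V_1,\dotsc,V_i$. A sequence of codes is \emph{successively decodable on $W$} if lists of size $2^{o(n)}$ contain the correct prefix at all steps with probability tending to one. This covers successive cancellation \cite{arikan} and its list version \cite{tal}.

For a dyadic rational $\theta\in(0,1]$ and any $n$ for which $\theta n$ is an integer, define
\begin{align}
e_W(\theta)=\frac1n\entop\bigl(A\,\big|\,A^{n-\theta n},Y\bigr).\label{eq:ew}
\end{align}
The prefix $A^{n-\theta n}$ specifies the coset of $X$ modulo $\sets_{\theta n}$. By Lemma~\ref{lem:suffix}(b), the value \eqref{eq:ew} does not depend on $n$.

\begin{theorem}\label{thm:successive}
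Let $0<R\leq C$ and $\Delta=C-R$. Among the sequences of binary linear codes that have rate tending to $R$ and are successively decodable on $W$, the largest suffix redundancy is
\begin{align}
\varphi_W(\Delta)=\inf_\theta\frac{e_W(\theta)+\Delta}{\theta}.\label{eq:tradeoff}
\end{align}
It is attained by a profile that is decodable with list size one for every $T$. Moreover,
\begin{align}
\varphi_W(\Delta)<1-R,\qquad\varphi_W(0)=0,\qquad\varphi_W(\Delta)=\Theta\bigl(\Delta\log\tfrac1\Delta\bigr)\text{ as }\Delta\to0,
\end{align}
where the implied constants depend on $W$. Every such sequence of codes satisfies, for each power of two $D$,
\begin{align}
\limsup_{n\to\infty}\frac{F(n/D)}{n/D}\leq Z^D+D\Delta.\label{eq:repetition}
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proof successive}.
\end{proof}

Thus, a successively decodable code of positive rate never attains \eqref{eq:benchmark} for all individual sequences.

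\begin{example}
Let $W$ be the erasure channel with capacity $1/2$. Then $e_W(1/2)=1/8$, so $\varphi\leq1/4+2\Delta$. A random code has threshold $1/2$ at rate $1/2$. A code that is successively decodable on $W$ can have this threshold only if its rate is at most $3/8$.
\end{example}

\section{Profile Design: Examples}
\label{sec:design}

\subsection{Reed--Muller Profile}

The RM profile freezes index $i$ if the binary expansion of $i-1$ has fewer than $w$ ones. For $0<R<1$, the central limit theorem lets us choose $w=\ell/2+O(\sqrt\ell)$ so that the rate tends to $R$.

\begin{proposition}\label{prop:rm}
The RM profile has $\varphi=1-R$. Consequently, its terminated PAC ensemble decodes every individual pair $(x,Q^n)$ with high probability, uniformly over $\hatu\leq u$, for each $u<m(1-R)$.
\end{proposition}
\begin{proof}
Fix $b$ and split the indices into $2^b$ consecutive blocks of equal length. Within a block, the top $b$ bits are constant. Fixing these bits changes the number of ones by at most $b=o(\sqrt\ell)$, so the frozen fraction of each block tends to $1-R$. Every suffix is a union of blocks and at most one partial block. Hence $|F(t)-(1-R)t|\leq2^{-b}n+o(n)$, uniformly in $t$. Since $b$ is arbitrary, $\varphi=1-R$. Now apply Theorem~\ref{thm:threshold}(a).
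\end{proof}

\subsubsection*{Discussion}

Binary RM codes, i.e., the case $T=I$, achieve capacity with a matched metric \cite{reeves,abbe}. For individual sequences, however, the pre-transformation is needed. The words of an RM code supported on a subcube of fixed codimension $b$ form an RM code of asymptotically the same rate. Erasing this subcube gives the uncertainty $2^{-b}$ and exponentially many rivals.

\subsection{Layered Probabilistic Shaping}

\begin{proposition}
Consider a channel, possibly with memory, and a metric. Suppose that for independent inputs with distribution $P_X$, the uncertainty converges in probability to $U<\entop(P_X)$. Then every transmission rate below $\entop(P_X)-U$ is achieved, with vanishing maximal error probability, by sending $P_X$-typical words from one coset of a terminated PAC code with RM profile and decoding over the whole coset.
\end{proposition}
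\begin{proof}
For small $\delta>0$, choose $R$ with $m(1-R)=U+\delta$. By Proposition~\ref{prop:rm}, the error probability averaged over the input, the channel, and $T$ is some $\epsilon_n\to0$. Fix a $T$ that is at least as good as the average. By Markov's inequality, the typical words whose conditional error probability is at most $\sqrt{\epsilon_n}$ have total probability tending to one. For large $n$, there are therefore at least $2^{n[\entop(P_X)-\delta]}$ of them. There are $2^{n(U+\delta)+o(n)}$ cosets, so one coset contains at least $2^{n[\entop(P_X)-U-3\delta]}$ of these words.
\end{proof}

This is the transmission rate of \cite[Proposition~4]{source}.

\subsection{Bit-Metric and Hard-Decision Decoding}

For bit-metric decoding, take $M=2$ and let $x$ be the sequence of all label bits. Proposition~\ref{prop:rm} gives the achievable binary code rate of \cite{source} for any fixed assignment of code bits to bit-levels.

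For hard decisions, let $0<\epsilon<1-1/M$ and let $Q_j$ put mass $1-\epsilon$ on the decision and mass $\epsilon/(M-1)$ on each other symbol. An error pattern of weight at most $\epsilon n$ has uncertainty at most $\entop_2(\epsilon)+\epsilon\log_2(M-1)$. By Theorem~\ref{thm:threshold}(b), the triangular ensemble with terminated RM profile therefore approaches the list decoding capacity for worst-case errors with lists of constant size.

\section{Profile Assessment: Examples}
\label{sec:assessment}

\subsection{Capacity-Achieving Polar Codes}

By Theorems~\ref{thm:memoryless} and~\ref{thm:successive}, codes that achieve the capacity of $W$ by successive decoding break down at arbitrarily small uncertainty. The next result gives an explicit condition for breakdown.

\begin{proposition}\label{prop:chernoff}
Let $M=2$ and $0<z<1$, and suppose that for every power of two $D$,
\begin{align}
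\limsup_{n\to\infty}\frac{F(n/D)}{n/D}\leq z^D.\label{eq:thin}
\end{align}
If $\Pr(L<0)>0$ and
\begin{align}
\inf_{s\geq0}\expop\bigl[e^{-sL}\bigr]>z,\label{eq:chernoff}
\end{align}
then the codes break down on the $L$-channel for every choice of pre-transformations.
\end{proposition}
\begin{proof}
See Section~\ref{subsec:proof memoryless}.
\end{proof}

By \eqref{eq:repetition}, capacity-achieving polar codes for $W$ satisfy \eqref{eq:thin} with $z=Z$. They therefore need a bound on an exponential moment of the wrong log-likelihood ratios. The uncertainty bounds only a first moment.

\subsection{Nearest Neighbor Decoding in Heavy-Tailed Noise}

Let $Y_j=(-1)^{x_j}+\sigma N_j$, where the $N_j$ are independent copies of a symmetric random variable $N$ with unit variance. For each $s>0$, the nearest neighbor decoder maximizes the metric $q(a,y)=e^{-s[y-(-1)^a]^2/4}$. Its log-likelihood ratios are distributed as $L=s(1+\sigma N)$. The function $\ln(1+e^{-L})$ is $1$-Lipschitz in $L$, so
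\begin{align}
U(L)\leq(e^{-s}+s\sigma)\log_2e.
\end{align}
For $\sigma<1$ and $s=\ln(1/\sigma)$, the right-hand side is $\sigma\log_2(e/\sigma)$. We can now compare the two profiles.
\begin{itemize}
\item The terminated PAC ensemble with RM profile of rate $R$ decodes for \emph{every} such noise distribution as soon as $\sigma<1$ and $\sigma\log_2(e/\sigma)<1-R$.
\item Suppose that $\expop[e^{sN}]=\infty$ for all $s>0$, as for Student's $t$-distribution. Then the left-hand side of \eqref{eq:chernoff} equals one. Capacity-achieving polar codes, for any symmetric design channel with $0<C<1$, break down for \emph{every} $\sigma>0$.
\end{itemize}

\subsubsection*{Discussion}

For random Gaussian codebooks, the rate achieved by nearest neighbor decoding depends on the noise only through its power \cite{lapidoth}. For capacity-achieving polar codes, no positive bound on the noise power is sufficient. The reason is the subcode $\setc\cap\sets_{n/D}$. It repeats each bit of an almost uncoded word $D$ times, and a single large noise sample can outweigh the other $D-1$ observations.

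\subsection{Polar-Coded Shaping}

Successive encoders for non-uniform inputs \cite{honda} prescribe the value of $A_i$ only where it is nearly uniform given $A^{i-1}$, and they use the low-entropy indices for shaping. A layered decoder treats the shaping indices as free. If $X$ has independent binary entries with distribution $P_X$, the profile of the FEC layer then satisfies
\begin{align}
\sum_{i\in\setf}\bigl[1-\entop(A_i|A^{i-1})\bigr]=o(n).\label{eq:shaping}
\end{align}
This implies $F(t)\leq\entop(A|A^{n-t})+o(n)$. For $t=n/D$, the entropy on the right is $n/D$ times the entropy of one bit given its sums with $D-1$ other bits. By $\entop_2(p)\leq2\sqrt{p(1-p)}$, the latter is at most $z^D$ with
\begin{align}
z=2\sqrt{P_X(0)P_X(1)}.
\end{align}
Hence, for every non-uniform $P_X$ with full support, \eqref{eq:shaping} implies \eqref{eq:thin} and $\varphi=0$. This holds at every transmission rate, however far from capacity.

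\section{Proofs}
\label{sec:proofs}

\subsection{Suffix Codes}
\label{subsec:proof suffix}

We first prove Lemma~\ref{lem:suffix}. Write $j_b$ for bit $b$ of the integer $j$. For $k=0,\dotsc,n-1$, row $n-k$ of $G$ is the function
\begin{align}
f_k(j)=\prod_{b\colon k_b=1}(1-j_b),
\end{align}
so $\sets_t=\spanop\{f_k\colon k<t\}$. Flipping bit $b$ of $j$ leaves $f_k$ unchanged if $k_b=0$, and it turns $f_k$ into $f_{k-2^b}-f_k$ if $k_b=1$. This proves (a).

For (b), write $k=k'+Bk''$ and $j=j'+Bj''$ with $0\leq k',j'<B$. Then $f_k(j)=f_{k'}(j')f_{k''}(j'')$, and $k<t$ is equivalent to $k''<t/B$. The functions $f_{k'}$ span all functions of $j'$, including the indicators of the residue classes. This proves (b).\qed

The next lemma shows that every suffix code sees the same uncertainty per dimension.

\begin{lemma}\label{lem:count}
For every soft input $Q^n$ and every $u\geq0$, each coset of $\sets_t$ contains at most $2^{tu}$ words $x$ with $\hatu(x,Q^n)\leq u$.
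\end{lemma}
\begin{proof}
Let $\setb$ be the set of these words, assumed non-empty, and let $X$ be uniform on $\setb$. Let $I$ be an information set of $\sets_t$, i.e., a set of $t$ positions that determines the word within a coset. By Lemma~\ref{lem:suffix}(a), all $n$ translates $I\oplus k$ are information sets. Hence
\begin{align}
\log_2|\setb|=\entop(X)\leq\sum_{j\in I\oplus k}\entop(X_j)\qquad\text{for every }k.
\end{align}
Each position belongs to $I\oplus k$ for exactly $t$ values of $k$. Averaging over $k$ and bounding entropy by cross-entropy gives
\begin{align}
\log_2|\setb|\leq\frac tn\sum_j\entop(X_j)\leq\frac tn\sum_j\expop[-\log_2Q_j(X_j)]=t\expop[\hatu(X,Q^n)]\leq tu.
\end{align}
\end{proof}

\subsection{Error Bound for Individual Sequences}
\label{subsec:proof bound}

Let $v$ have its first non-zero entry at the free index $i=n-t+1$. For $k=1,\dotsc,t-1$,
\begin{align}
(vT)_{i+k}=v_ig_k+\sum_{k'=1}^kv_{i+k'}g_{k-k'}.
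\end{align}
The sum depends only on $g_0,\dotsc,g_{k-1}$, so these $t-1$ entries are independent and uniform. Thus $vTG$ is uniform on the coset of $\sets_{t-1}$ in $\sets_t$ determined by $v_i$. This coset has $M^{t-1}$ elements.

For each value of $v_i$, there are $M^{t-1-F(t)}$ admissible vectors $v$. Therefore, a word of $\sets_t\setminus\sets_{t-1}$ belongs to $\setc$ with probability $M^{-F(t)}$ if $t\in\sett$, and with probability zero otherwise. By Lemma~\ref{lem:count}, applied to the coset $x+\sets_t$, at most $2^{t\hatu(x,Q^n)}$ words of $\sets_t$ can be rivals. The union bound gives \eqref{eq:bound}.\qed

\subsection{Uncertainty Threshold}
\label{subsec:proof threshold}

\subsubsection*{Part (a)}

By \eqref{eq:phi}, for each integer $k\geq1$ and all sufficiently large $n$,
\begin{align}
F(t)\geq(\varphi-1/k)\,t\qquad\text{for all }t\geq n/k.\label{eq:slow}
\end{align}
Choose $k=k(n)\to\infty$ so slowly that \eqref{eq:slow} holds and $k(n)\leq\sqrt n$. Let $\tau_n=\lceil n/k(n)\rceil$. Termination does not decrease $F$, and afterwards all $t\in\sett$ exceed $\tau_n$. With $\delta=(m\varphi-u)/2$, Theorem~\ref{thm:bound} gives, for large $n$ and all pairs with $\hatu\leq u$,
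\begin{align}
P_e(x,Q^n)\leq\sum_{t>\tau_n}2^{-\delta t}\to0.
\end{align}

\subsubsection*{Part (b)}

Let $\delta=(m\varphi-u)/3$. For large $n$, every $t\in\sett$ of the terminated profile satisfies
\begin{align}
t>\gamma n,\qquad mF(t)\geq(u+2\delta)t.\label{eq:margin}
\end{align}
Replacing $Q_j(a)$ by $Q_j(x_j+a)$, we see that it suffices to bound, for every soft input, the number of $c\in\setc$ with $\hatu(c,Q^n)\leq u$.

\emph{Quantization.} Choose an integer $K$ with $K/(K+M)\geq2^{-\delta}$. For a distribution $Q$, let $Q'$ be the distribution proportional to $\lceil KQ(\cdot)\rceil$. Then $Q'\geq2^{-\delta}Q$, and $Q'$ belongs to a finite set $\setq$ that does not depend on $n$. It is therefore enough to consider the $|\setq|^n$ sets
\begin{align}
\setb=\{c\in\setx^n\colon\hatu(c,Q^n)\leq u+\delta\},\qquad Q^n\in\setq^n.
\end{align}
Fix an integer $J$ with $J\delta\gamma>\log_2|\setq|$. If $|\setc\cap\setb|>M^{J-1}$, then $\setc\cap\setb$ contains $J$ linearly independent words $c_1,\dotsc,c_J$.

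\emph{Counting.} For linearly independent $c_1,\dotsc,c_J\in\setb$, let $t_k$ be the smallest $t$ such that
\begin{align}
c_k\in\spanop\{c_1,\dotsc,c_{k-1}\}+\sets_t.
\end{align}
Subtracting a combination of the earlier words from $c_k$ gives a word $d_k\in\sets_{t_k}\setminus\sets_{t_k-1}$. The numbers $t_k$ are distinct: if $t_k=t_{k'}$ with $k'<k$, subtracting a multiple of $d_{k'}$ would lower $t_k$. Given the earlier words and $t_k$, the word $c_k$ lies in one of at most $M^J$ cosets of $\sets_{t_k}$. By Lemma~\ref{lem:count}, there are at most $M^J2^{t_k(u+\delta)}$ choices for it.

\emph{Probability.} All $c_k$ are in $\setc$ if and only if all $d_k$ are. This requires $t_k\in\sett$ for all $k$. Put $a_k=d_kG^{-1}$, whose first non-zero index is $n-t_k+1$. The condition $d_k\in\setc$ says that $a_kT^{-1}$ vanishes on $\setf$.

The matrix $T^{-1}$ is again uniform among the upper triangular matrices with unit diagonal, so its columns are independent. Fix $i\in\setf$ and consider those $k$ with $n-t_k+1<i$. The prefixes of length $i-1$ of these $a_k$ have distinct first non-zero indices, so they are linearly independent. Hence the entries $(a_kT^{-1})_i$ for these $k$ are independent and uniform. Multiplying over $i\in\setf$, we obtain
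\begin{align}
\Pr(c_1,\dotsc,c_J\in\setc)\leq\prod_{k=1}^JM^{-F(t_k)}.
\end{align}

By the union bound and \eqref{eq:margin}, the probability that some $\setb$ contains $J$ linearly independent code words is at most
\begin{align}
|\setq|^n\Bigl[M^J\sum_{t\in\sett}2^{t(u+\delta)-mF(t)}\Bigr]^J\leq|\setq|^n\bigl[M^Jn\,2^{-\delta\gamma n}\bigr]^J.
\end{align}
This tends to zero, so (b) holds with $\Lambda=M^{J-1}$.

\subsubsection*{Part (c)}

Choose $\phi$ with $\varphi<\phi<u/m$. By \eqref{eq:phi}, there is a $\gamma>0$ such that, for infinitely many $n$, some $t$ satisfies
\begin{align}
t\geq\gamma n,\qquad F(t)\leq\phi t.\label{eq:weak suffix}
\end{align}
Choose a power of two $B$ and an integer $k$ with $\phi<k/B\leq u/m$. Erase $k$ residue classes modulo $B$. That is, let $Q_j$ be uniform on these positions and concentrated on $x_j$ elsewhere. Then $\hatu(x,Q^n)=mk/B\leq u$, and every non-zero code word supported on the erased positions is a rival.

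Let $t'=B\lfloor t/B\rfloor$. By Lemma~\ref{lem:suffix}(b), the words of $\sets_{t'}$ supported on the erased positions form a space of dimension $kt'/B$. By \eqref{eq:codimension}, its intersection with $\setc$ has dimension at least
\begin{align}
\frac{kt'}{B}-F(t')\geq\Bigl(\frac kB-\phi\Bigr)\gamma n-k
\end{align}
for every $T$. This grows linearly in $n$.\qed

\subsection{Memoryless Channels}
\label{subsec:proof memoryless}

We begin with a criterion for breakdown.

\begin{lemma}\label{lem:breakdown}
Suppose that for some $\delta>0$, with probability tending to one, at least $2^{\delta n}$ words $c\in\setc$ satisfy $\langle c,L\rangle\leq-\delta n$. Then the codes break down on the $L$-channel.
\end{lemma}
\begin{proof}
Only the number of bit errors remains to be bounded. Choose $K>0$ with $\expop[\max\{0,-L-K\}]<\delta/2$. By the law of large numbers, with probability tending to one, all binary words $c$ satisfy
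\begin{align}
-\langle c,L\rangle\leq K|c|+\sum_j\max\{0,-L_j-K\}\leq K|c|+\frac{\delta n}2.
\end{align}
If $x+c$ has maximum metric, then $-\langle c,L\rangle\geq\delta n$, and hence $|c|\geq\delta n/(2K)$.
\end{proof}

Both proofs below use the following structure. Let $D$ be a power of two and $N=n/D$. By Lemma~\ref{lem:suffix} and \eqref{eq:codimension}, the positions split into $N$ groups of size $D$, and there is an \emph{outer code} $\setc'\subseteq\{0,1\}^N$ of codimension $F(N)$ with this property: repeating each bit of $b\in\setc'$ over its group gives a word $c\in\setc$. We have
\begin{align}
\langle c,L\rangle=\sum_{i\colon b_i=1}\Sigma_i,
\end{align}
where the group sums $\Sigma_1,\dotsc,\Sigma_N$ are independent, each a sum of $D$ copies of $L$.

\subsubsection*{Proof of Theorem~\ref{thm:memoryless}}

Choose $\phi$ with $\varphi<\phi<u/5$, and take $\gamma$, $n$, and $t$ as in \eqref{eq:weak suffix}. Let $N$ be the largest power of two not exceeding $t$. Then $F(N)\leq2\phi N$ and $D=n/N\leq2/\gamma$. We pass to a subsequence along which $D$ is constant.

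\emph{The channel.} Define $\beta\in(0,1/2)$ by $\entop_2(\beta)=u$, and let $\lambda=\ln[(1-\beta)/\beta]$. Put
\begin{align}
L=\begin{cases}-2D\lambda,&\text{with probability }\beta/(2D)\\ \lambda,&\text{otherwise.}\end{cases}
\end{align}
Since $1+e^{2D\lambda}\leq e^{2D\lambda}(1+e^{-\lambda})$, we have
\begin{align}
U(L)\leq\log_2(1+e^{-\lambda})+\beta\lambda\log_2e=\entop_2(\beta)=u.
\end{align}
Let $E_i=1$ if group $i$ contains a negative $L_j$, and $E_i=0$ otherwise. Then
\begin{align}
\Sigma_i=D\lambda\ \text{ if }E_i=0,\qquad\Sigma_i\leq-(D+1)\lambda\ \text{ if }E_i=1.\label{eq:groups}
\end{align}
The $E_i$ are independent with mean $p=1-[1-\beta/(2D)]^D$, and
\begin{align}
\frac\beta2\geq p\geq1-e^{-\beta/2}\geq\frac{\beta}{2+\beta}\geq\frac{2\beta}5.
\end{align}
By monotonicity and concavity of $\entop_2$, we get $\entop_2(p)\geq2u/5>2\phi$. Let $\delta=[\entop_2(p)-2\phi]/3$.

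\emph{The rivals.} With probability tending to one, the weight $w$ of $E=E_1\dotsm E_N$ satisfies $\binom Nw\geq2^{N[\entop_2(p)-\delta]}$. Given $w$, the word $E$ is uniform among the words of weight $w$. The code $\setc'$ has at most $2^{2\phi N}$ cosets. Given such a $w$, the probability that the coset of $E$ contains fewer than $2^{\delta N}$ words of weight $w$ is therefore at most
\begin{align}
2^{2\phi N}\,2^{\delta N}\,2^{-N[\entop_2(p)-\delta]}=2^{-\delta N}.
\end{align}
So, with probability tending to one, at least $2^{\delta N}$ words $b\in\setc'$ satisfy $|E+b|=|E|$.

Choose $\kappa\in(0,1/2)$ with $\entop_2(\kappa)<\delta$. For large $N$, at least half of these words have $|b|\geq\kappa N$. The equality $|E+b|=|E|$ means that $E_i=1$ on exactly half of the support of $b$. By \eqref{eq:groups}, the corresponding code words satisfy
\begin{align}
\langle c,L\rangle\leq\frac{|b|}2\bigl[D\lambda-(D+1)\lambda\bigr]\leq-\frac{\lambda\kappa N}2.
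\end{align}
None of these estimates depends on $T$. Since $N=n/D$, Lemma~\ref{lem:breakdown} applies.\qed

\subsubsection*{Proof of Proposition~\ref{prop:chernoff}}

We use the Cram\'er--Chernoff theorem on the real line, which does not require exponential moments \cite[Section~2.2.1]{dembo}. If $\Pr(L<0)>0$ and $\Sigma$ is a sum of $D$ independent copies of $L$, it gives
\begin{align}
\lim_{D\to\infty}\Pr(\Sigma<0)^{1/D}=\inf_{s\geq0}\expop\bigl[e^{-sL}\bigr].
\end{align}
By \eqref{eq:chernoff}, we can fix a power of two $D$ and numbers $\kappa,\delta>0$ such that
\begin{align}
\Pr(\Sigma\leq-\kappa)>z^D+2\delta.
\end{align}
By \eqref{eq:thin} and the law of large numbers, with probability tending to one, at least $F(N)+\delta N$ groups have $\Sigma_i\leq-\kappa$. The words of $\setc'$ supported on these groups form a space of dimension $d\geq\delta N$. At least half of them have weight at least $d/2$, since this is already true on an information set. The corresponding $2^{d-1}$ code words satisfy $\langle c,L\rangle\leq-\kappa\delta N/2$, and Lemma~\ref{lem:breakdown} applies.\qed

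\subsection{Successive Decoding}
\label{subsec:proof successive}

\subsubsection*{Converse}

Fix a dyadic $\theta$, and let $t=\theta n$ and $i=n-t$. Since $T$ is triangular, $V^i$ and $A^i$ determine each other. By the chain rule,
\begin{align}
\entop(V^i|Y)=n(1-C)-ne_W(\theta).
\end{align}
The prefix $V^i$ has $F(n)-F(t)$ frozen entries. Given these entries and $Y$, it lies in a list of size $2^{o(n)}$ with probability tending to one. Fano's inequality for lists gives
\begin{align}
\entop(V^i|Y)\leq F(n)-F(t)+o(n).
\end{align}
With $F(n)=n(1-R)+o(n)$, we conclude that
\begin{align}
F(\theta n)\leq n[e_W(\theta)+\Delta]+o(n).\label{eq:prefix}
\end{align}
Hence $\varphi\leq\varphi_W(\Delta)$. By Lemma~\ref{lem:suffix} and \eqref{eq:bhattacharyya},
\begin{align}
Z^{2D}\leq D\,e_W(1/D)\leq Z^D,\label{eq:ew repetition}
\end{align}
which together with \eqref{eq:prefix} proves \eqref{eq:repetition}.

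\subsubsection*{Achievability}

Let $Z_i$ be the Bhattacharyya parameter of the channel from $A_i$ to $(A^{i-1},Y)$. The polarization theorem \cite{arikan,arikantelatar} implies that the set $\setf_0=\{i\colon Z_i>n^{-2}\}$ has $n(1-C)+o(n)$ elements. By \eqref{eq:bhattacharyya}, the entropies $\entop(A_i|A^{i-1},Y)$ with $i\notin\setf_0$ sum to at most $1/n$. Each of the others is at most one. The number $F_0(t)$ of elements of $\setf_0$ among the last $t$ indices therefore satisfies
\begin{align}
F_0(t)\geq ne_W(t/n)-1.
\end{align}
Form $\setf$ by also freezing the last $\lfloor\Delta n\rfloor$ indices outside $\setf_0$. The rate tends to $R$, and
\begin{align}
\frac{F(t)}t=\min\Bigl\{1,\frac{F_0(t)+\lfloor\Delta n\rfloor}t\Bigr\}\geq\min\Bigl\{1,\varphi_W(\Delta)-\frac2t\Bigr\}.
\end{align}
The choice $\theta=1$ shows that $\varphi_W(\Delta)\leq1-R<1$. Hence $\varphi\geq\varphi_W(\Delta)$.

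For every $T$, the difference $A_i-V_i$ is a function of $A^{i-1}$. Successive cancellation thus computes $A_i$ at the frozen indices and estimates it at the free indices. Its error probability is at most $\sum_{i\notin\setf}Z_i\leq1/n$.

\subsubsection*{Properties of the Trade-Off}

For $\theta=1-1/D$, the suffix code of length $D$ is the single parity-check code. Thus $e_W(\theta)=1-C-h_D/D$, where $h_D$ is the entropy of the sum of $D$ independent uniform bits given their channel outputs. Let $P$ be the posterior probability of a one after a single channel use. Since $\entop_2(p)\geq1-(1-2p)^2$, we have
\begin{align}
1-h_D\leq\bigl(\expop[(1-2P)^2]\bigr)^D,
\end{align}
which tends to zero because $C<1$. For large $D$, we therefore have $h_D>1-R$, and
\begin{align}
\varphi_W(\Delta)\leq\frac{1-R-h_D/D}{1-1/D}<1-R.
\end{align}

By \eqref{eq:ew repetition}, $\varphi_W(\Delta)\leq Z^D+D\Delta$ for every power of two $D$. As $0<Z<1$, this gives $\varphi_W(0)=0$. Choosing the smallest $D$ with $Z^D\leq\Delta$ gives $\varphi_W(\Delta)=O(\Delta\log(1/\Delta))$.

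Finally, each $\theta$ lies in $[1/D,2/D]$ for some power of two $D$. Since $e_W$ is non-decreasing, \eqref{eq:ew repetition} gives
\begin{align}
\frac{e_W(\theta)+\Delta}\theta\geq\frac{Z^{2D}+D\Delta}2.
\end{align}
Either $Z^{2D}\geq\sqrt\Delta$, or $D>\log(1/\Delta)/[4\log(1/Z)]$. In both cases, the right-hand side is $\Omega(\Delta\log(1/\Delta))$. This completes the proof of Theorem~\ref{thm:successive}.\qed

\end{document}
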